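# Worst case analysis of row-first set covering heuristics with random row orders

Claude

*Autonomous unpublished manuscript*

A row-first heuristic picks an uncovered row and then a column to cover it. Ho showed that, with the greedy score, his two row rules have the tight bound $dH(d)$, against $H(d)$ for the greedy heuristic. Here $d$ is the largest column sum. We study the expected cost when the rows are put in a random order in advance.

For a uniformly random order we give an on-line heuristic with bound $(1+\epsilon)^4\big(H(d)+\epsilon^{-3}\ln(4\phi/\epsilon)\big)$, where $\phi$ is the largest row sum and $0<\epsilon\le1$. Random-order on-line set covering therefore attains the greedy bound, leading constant included, when $\log\phi=o(\log d)$.

We then let each row be sorted on its own data, and let columns be distinguished only by cost and number of uncovered rows, with ties going to the lowest index. The best bound in this class is $(\frac43+o(1))\ln d$. If the score must be one fixed function of these two numbers, as in Ho's paper, the best bound is $d^{1/3}$ up to a logarithmic factor.

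*Key words:* Set Covering, Heuristic Algorithms, Worst Case Analysis, On-line Algorithms, Random Order.

## 1. Introduction

The problem is

$$\operatorname{Min}\{cx \mid Ax\ge \mathbf 1,\ x \text{ binary}\},\tag{1}$$

where $A$ is an $m\times n$ zero-one matrix with no zero row or column, and $c>0$. Let $M_j$ be the set of rows covered by column $j$, and $N_i$ the set of columns covering row $i$. We write

$$d=\max_j|M_j|,\qquad \phi=\max_i|N_i|,\qquad \gamma_i=\min_{j\in N_i}c_j,\qquad H(d)=\sum_{k=1}^d\frac1k .$$

The values of the heuristic solution, of (1), and of its linear relaxation are $Z_{\rm heu}$, $Z_{\rm opt}$ and $Z_{\rm LP}$. The worst case bound of a randomized heuristic is the supremum of $\mathbf E Z_{\rm heu}/Z_{\rm opt}$. Our upper bounds hold against $Z_{\rm LP}$ and rest on weak duality:

$$y\ge0 \ \text{ and }\ \sum_{i\in M_j}y_i\le Qc_j\ \text{ for all } j\quad\text{imply}\quad \sum_i y_i\le QZ_{\rm LP}.\tag{2}$$

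The greedy heuristic has bound $H(d)$ [5, 11, 13]. Slightly better bounds are known [7, 9], but $\ln d-O(\ln\ln d)$ is NP-hard to achieve [14]. Ho [10] studied the following *row-first* scheme, his Algorithm II.

*Step 0.* Let $R$ be the set of all rows.

*Step 1.* Stop if $R=\emptyset$. Otherwise let $k_j=|M_j\cap R|$, the *count* of column $j$.

(a) Pick a row $i\in R$.

(b) Choose a column $j\in N_i$, remove $M_j$ from $R$, and repeat Step 1.

The scheme is used in practice [2, 3], since a step compares only the columns of one row. Ho proved that minimizing $c_j/k_j$ in (b) gives the bound $dH(d)$ for every row rule, and that this is tight for the two rules he considered. One can recover the greedy heuristic by re-ranking all rows at every step, but this gives up the advantage of the scheme. We ask how close to $H(d)$ one can come when the row order is settled before the first column is chosen. The answer depends on what Step 1(b) may use.

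**Past rows (Section 2).** Suppose the rows come in uniformly random order and nothing is known about a row until it arrives. This is the random-order on-line problem. For adversarial orders, the bounds $O(\log m\log n)$ [1] and $O(\log d\log\phi)$ [4, 8] are known, and the former cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [12]. For random order, the best polynomial-time bound known to us is $O(\log mn)$, due to Gupta, Kehne and Levin [6].

Theorem 1 gives $O(\log d\phi)$ on all problems, and $(1+o(1))H(d)$ when $\log\phi=o(\log d)$. For fixed $\epsilon$, the heuristic takes linear time and needs no estimate of $m$, $d$, $\phi$ or the optimum.

**Costs and counts (Section 3).** Suppose each row gets a random key computed from its own data, and columns are seen only through $(c_j,k_j)$. A difference score achieves $\frac43(1+\ln d)$ for every $\phi$ (Theorem 2). With ties going to the lowest index, no heuristic of this kind improves the constant $\frac43$ (Theorem 3).

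**One fixed function (Section 4).** Suppose further that the score is a fixed function $f(c_j,k_j)$, as in [10]. The best bound then lies between $\Omega(d^{1/3})$ and $O(d^{1/3}\log d)$ (Theorems 4 and 5).

## 2. Algorithm A: scores learned from past rows

Algorithm A keeps a weight $w_j$ for each column and *marks* columns at random according to their weights. A row uses a marked column if it has one, and a cheapest column otherwise.

The multiplicative update comes from [1, 4]. The principle that an uncovered row either improves the weights or is likely to be covered by sampling from them comes from [6], as does the scaling by $\gamma_i$. In [6] the weights are renormalized to a guess of the optimum. Here they decay slowly on a logarithmic clock, which lets us analyze each row and each column separately. Marking much faster than the decay gives the leading constant.

Fix $0<\epsilon\le1$.

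*Step 0.* Set $w_j=0$ for all $j$ and $r=1$. No column is marked.

*Step 1.* Let $i$ be the $r$th row to arrive.

(a) If $N_i$ contains a marked column, choose one such column unless $i$ is already covered.

(b) Otherwise choose and mark a column of $N_i$ of cost $\gamma_i$. Call $i$ *light* if $\sum_{j\in N_i}w_j<1$, and *heavy* otherwise. If $i$ is light, set

$$w_j\leftarrow w_j+\frac{\epsilon\gamma_i}{c_j}\Big(w_j+\frac{\epsilon}{|N_i|}\Big)\qquad\text{for all } j\in N_i.\tag{3}$$

*Step 2.* Advance a clock $s$ by an independent exponential amount of mean $1/r$. While the clock runs, every weight decays according to $dw_j/ds=-\epsilon^3w_j$, and column $j$ receives marks at Poisson rate $(1+\epsilon)w_j$. Marks are permanent. Set $r\leftarrow r+1$ and go to Step 1 if a row remains.

Every chosen column is marked, so a covered row causes no action in Step 1. Hence Algorithm A is a row-first heuristic.

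Step 2 need only be carried out for a column when that column next appears in a row. If its weight has meanwhile decayed from $w$ to $w'$, we mark it with probability $1-\exp(-(1+\epsilon)\epsilon^{-3}(w-w'))$. The work is thus a constant number of real operations and random draws per nonzero of $A$.

**Theorem 1.** *If the rows arrive in uniformly random order, Algorithm A satisfies*

$$\mathbf EZ_{\rm heu}\le(1+\epsilon)^4\Big(H(d)+\epsilon^{-3}\ln\frac{4\phi}{\epsilon}\Big)Z_{\rm LP}.$$

**Proof.** Give the rows independent arrival times $t_i$, uniform on $(0,1)$. The numbers $-\ln t_i$ are standard exponentials. The gaps between the $r$th and $(r+1)$st largest of them are independent exponentials of mean $1/r$, and they are independent of the order of the rows. We may therefore assume that row $i$ arrives at time $t_i$ and that the clock reads $s=\ln t$. We let the clock run until $t=1$.

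Let $p_i$ and $q_i$ be the probabilities that row $i$ is light and heavy, respectively, and put $\Lambda=\sum_i\gamma_ip_i$. We bound the three sources of cost in turn.

*Light rows.* Fix a column $j$ and let $z=w_j+\epsilon/\phi$. Initially $z=\epsilon/\phi$. Since (3) is applied only when $w_j<1$, we always have $w_j\le3$ and $z\le4$.

A light row $i\in M_j$ multiplies $z$ by at least $1+\epsilon\gamma_i/c_j$. As $\gamma_i\le c_j$, it raises $\ln z$ by at least $\frac{\epsilon}{1+\epsilon}\cdot\frac{\gamma_i}{c_j}$.

The quantity $\ln z$ is constant until the first row of $M_j$ arrives. Afterwards it falls at rate at most $\epsilon^3$ per unit of $s$. The clock time remaining at that arrival is $\max_{i\in M_j}(-\ln t_i)$, which has mean $H(|M_j|)$. Therefore

$$\frac{\epsilon}{1+\epsilon}\sum_{i\in M_j}\frac{\gamma_ip_i}{c_j}\le\ln\frac{4\phi}{\epsilon}+\epsilon^3H(d).$$

By (2),

$$\Lambda\le(1+\epsilon)\,\epsilon^2\Big(H(d)+\epsilon^{-3}\ln\frac{4\phi}\epsilon\Big)Z_{\rm LP}.\tag{4}$$

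*Heavy rows.* Fix $i$ and consider the run in which row $i$ never arrives. This run is independent of $t_i$ and agrees with the true run before $t_i$. In it, let $a(t)=\sum_{j\in N_i}w_j(t)$. Let $\zeta$ be the first time at which a column of $N_i$ is marked, with $\zeta=1$ if there is none. Since $t_i$ is uniform,

$$p_i+q_i=\mathbf E\zeta,\qquad q_i=\mathbf E\int_0^\zeta \mathbf 1[a(t)\ge1]\,dt .$$

Step 2 puts marks on $N_i$ at rate $(1+\epsilon)a(t)/t$ per unit of $t$. At most one of these marks falls in $(0,\zeta]$, and if one does, its time is $\zeta$. Taking the expected sum of the times of such marks gives

$$\mathbf E\zeta\ \ge\ \mathbf E\int_0^\zeta t\,\frac{(1+\epsilon)a(t)}{t}\,dt\ \ge\ (1+\epsilon)q_i .$$

Thus $q_i\le p_i/\epsilon$. The columns chosen in Step 1(b) have expected cost

$$\sum_i\gamma_i(p_i+q_i)\le(1+\epsilon)\epsilon^{-1}\Lambda.\tag{5}$$

*Random marks.* A light row $i$ raises $\sum_jc_jw_j$ by

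$$\epsilon\gamma_i\Big(\sum_{j\in N_i}w_j+\epsilon\Big)\le\epsilon(1+\epsilon)\gamma_i.$$

The total decay, $\epsilon^3\int\sum_jc_jw_j\,ds$, cannot exceed the total increase. So the columns marked in Step 2 have expected cost at most

$$(1+\epsilon)\,\mathbf E\int\sum_jc_jw_j\,ds\le(1+\epsilon)^2\epsilon^{-2}\Lambda.\tag{6}$$

Every chosen column is counted in (5) or (6). Hence

$$\mathbf EZ_{\rm heu}\le(1+\epsilon)(1+2\epsilon)\epsilon^{-2}\Lambda\le(1+\epsilon)^3\epsilon^{-2}\Lambda,$$

and (4) completes the proof. ∎

Taking $\epsilon=1$ gives the bound $O(\log d\phi)$. If $\log\phi=o(\log d)$, letting $\epsilon$ tend to zero slowly enough gives $(1+o(1))H(d)$.

The coefficient of $H(d)$ is best possible against $Z_{\rm LP}$, even off-line, by a standard random example. For $h\ge6$, take $n=h^3$ columns of unit cost and $m=\lceil h^3e^{h+3}\rceil$ independent rows, each lying in a uniformly random set of $h^2$ columns. Then $Z_{\rm LP}\le h$. A given set of $h^2$ columns misses a given row with probability at least $(1-\frac1{h-1})^{h^2}\ge e^{-h-3}$, so it is a cover with probability at most $e^{-n}$. Some such problem therefore has $Z_{\rm opt}>hZ_{\rm LP}$, while $\phi=h^2$ and $H(d)\le h+O(\log h)$. This excludes every bound $\alpha H(d)+O(\log\phi)$ against $Z_{\rm LP}$ with $\alpha<1$.

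## 3. Algorithm B: scores based on costs and counts

We return to the off-line setting of [10], where the counts $k_j$ are available, and look for bounds in $d$ alone. All rules may depend on $d$.

The *list* of row $i$ is the multiset $L_i=\{(c_j,|M_j|):j\in N_i\}$. A *presorted row rule* gives row $i$ a key that is a function of $L_i$ and of a random number $\omega_i$, where the $\omega_i$ are independent and identically distributed. Step 1(a) of the scheme picks the uncovered row of least key, with ties going to the lowest index. Ho's rule II.1, with key $|N_i|$, is an example.

A *count rule* carries out Step 1(b) by naming one of the pairs $(c_j,k_j)$, $j\in N_i$. It then takes the lowest-numbered column of $N_i$ with that pair. The pair may be any randomized function of what has been seen at this and earlier steps, namely the lists, random numbers and multisets of available pairs of the picked rows.

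Algorithm B is the following heuristic of this kind.

*Step 0.* Draw independent standard exponentials $\omega_i$ and set $\lambda_i=\gamma_i\min(3\omega_i,1)$.

*Step 1.* While rows remain uncovered:

(a) pick the uncovered row $i$ of least key $\lambda_i$;

(b) choose $j\in N_i$ minimizing $c_j-\lambda_ik_j$.

**Theorem 2.** *On every problem, Algorithm B satisfies $\mathbf EZ_{\rm heu}\le\frac43(1+\ln d)Z_{\rm LP}$.*

As in [5], we charge the cost to the rows. The picked row may now receive a negative charge. We state the argument for the more general keys

$$\lambda_i=\gamma_i\min(\beta\omega_i,\theta),\qquad\beta>0,\quad 0<\theta\le1,\tag{7}$$

since it is needed again in Section 4.

Suppose the chosen column $j^*$ is determined by the picked row $i$, its key $\lambda$ and the uncovered set $R$. Define the *excess* of the step as

$$e_i(\lambda,R)=c_{j^*}-\lambda k_{j^*}.$$

Call row $i$ *late* if $\lambda_i=\theta\gamma_i$. Let $R(\lambda)$ be the set of rows left uncovered by the steps with key less than $\lambda$. For a set $T$ of rows, put

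$$F_T(\lambda)=\sum_{i\in T\cap R(\lambda)}\Big(1+\frac{e_i(\lambda,R(\lambda))}{\beta\gamma_i}\Big),$$

and let $D_T$ be the total excess of the steps that pick late rows of $T$.

**Lemma 1.** *Suppose that, in every run, $\int_0^{c_j}F_T(\lambda)\,d\lambda+D_T\le Qc_j$ for all $j$ and all $T\subseteq M_j$. Then $\mathbf EZ_{\rm heu}\le QZ_{\rm LP}$.*

**Proof.** At a step with key $\lambda$, charge $\lambda$ to each newly covered row. In addition, charge the excess to the picked row. The charges sum to $Z_{\rm heu}$.

The first charge to row $i$ equals $\int_0^\infty\mathbf 1[i\in R(\lambda)]\,d\lambda$. The integrand vanishes for $\lambda>\theta\gamma_i$.

For the second charge, define $R'(\lambda)$ like $R(\lambda)$, but with the key of $i$ set to $+\infty$. It is independent of $\lambda_i$, and $R(\lambda)=R'(\lambda)$ for $\lambda\le\lambda_i$. Also, $i\in R(\lambda)$ if and only if $\lambda_i\ge\lambda$ and $i\in R'(\lambda)$.

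On $(0,\theta\gamma_i)$, the key $\lambda_i$ has density $\Pr(\lambda_i\ge\lambda)/(\beta\gamma_i)$, and ties there have probability zero. The expected excess charged to $i$ on the event that it is not late is therefore

$$\int_0^{\theta\gamma_i}\frac{\Pr(\lambda_i\ge\lambda)}{\beta\gamma_i}\,\mathbf E\Big[\mathbf 1[i\in R'(\lambda)]\,e_i(\lambda,R'(\lambda))\Big]d\lambda=\mathbf E\int_0^{\theta\gamma_i}\mathbf 1[i\in R(\lambda)]\,\frac{e_i(\lambda,R(\lambda))}{\beta\gamma_i}\,d\lambda .$$

Let $y_i$ be the expected total charge to $i$. Since $\theta\gamma_i\le c_j$ for $i\in M_j$, the hypothesis gives $\sum_{i\in T}y_i\le Qc_j$ for all $T\subseteq M_j$. Take $T=\{i\in M_j:y_i>0\}$ and apply (2) to the positive part of $y$. ∎

**Proof of Theorem 2.** Here $\beta=3$ and $\theta=1$. Fix $T\subseteq M_j$ and write $c=c_j$.

Comparison with a cheapest column of $N_i$ gives $e_i\le\gamma_i-\lambda$. In particular, $D_T\le0$. Let $k=|T\cap R(\lambda)|$. For $i\in T\cap R(\lambda)$, comparison with column $j$ gives $e_i\le c-\lambda k$. The first comparison shows that $F_T(\lambda)\le\frac43k\le\frac43d$.

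*Case 1.* $\lambda k\le c$. Then $F_T(\lambda)\le\frac43k\le\frac{4c}{3\lambda}$.

*Case 2.* $u=\lambda k/c>1$. Since $e_i\le c(1-u)<0$ and $\gamma_i\le c$, we have $e_i/\gamma_i\le1-u$. So

$$F_T(\lambda)\le\frac{k(4-u)}3=\frac{c}{3\lambda}\,u(4-u)\le\frac{4c}{3\lambda}.$$

Hence

$$\int_0^cF_T(\lambda)\,d\lambda\le\frac43\int_0^c\min\Big(d,\frac c\lambda\Big)d\lambda=\frac43(1+\ln d)\,c,$$

and Lemma 1 applies. ∎

The factor $\frac43$ cannot be reduced within the class.

**Theorem 3.** *For every presorted row rule and every count rule, the worst case bound on problems with largest column sum $d$ is at least $\frac43\ln d-O(\ln\ln d)$.*

We first dispose of the row rule. A *uniform run* is a run of the row-first scheme with two properties. Given the earlier steps, the picked row is uniform on the uncovered rows. The chosen column is always the lowest-numbered column of $N_i$ with its pair $(c_j,k_j)$.

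**Lemma 2.** *Let $P$ be a problem with column sums at most $d-1$, in which each row has a singleton column of every cost that occurs. Suppose every uniform run on $P$ has expected cost at least $V$. Then every presorted row rule, with any count rule, has worst case bound at least $V/Z_{\rm opt}(P)$ on problems with largest column sum $d$.*

*If the count rule always names the first available pair in a fixed linear order, the hypothesis is needed only for the uniform run that uses this order.*

**Proof.** Duplicate singleton columns until, for each cost, all rows lie in the same number of columns of that cost. This does not affect uniform runs.

Take $\nu$ disjoint copies of the result, where $d$ divides $\nu$, and keep the column order within each copy. Call their rows *real*. Add $d$ *dummy* rows and assign $\nu/d$ copies to each. Fill every column up to size $d$ with dummy rows, always including the dummy row of its copy. The optimum of the new problem is at most $\nu Z_{\rm opt}(P)$, and all real rows have the same list.

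Number the rows at random. This amounts to breaking ties between keys by independent continuous random numbers. Given the history, the random data of the uncovered real rows are exchangeable, since all that is known of them is that they follow the last picked row in the order. So the next picked row, if real, is uniform on the uncovered real rows.

While a dummy row is uncovered, no column of its $\nu/d$ copies has been chosen. These copies hold at least a fraction $1/d$ of the uncovered real rows. Each such step therefore covers a new dummy row with probability at least $1/d$, and all dummy rows are covered after at most $d^2$ steps in expectation.

At that moment the expected number of untouched copies is at least $\nu-d^2$. The later steps within each of them form a uniform run on $P$. Thus $\mathbf EZ_{\rm heu}\ge(\nu-d^2)V$, and the same holds for some fixed numbering of the rows. Let $\nu\to\infty$. ∎

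In our examples the rows have distinct *heights*. Columns are numbered by increasing size and, within one size, by decreasing total height. This numbering has the following property.

(∗) *Let $\mathcal F$ be a family of columns of cost $c$, all contained in a set $X$ of rows, that includes every column of cost $c$ through row $i$. Suppose $\mathcal F$ is closed under taking nonempty subsets and under replacing a row by a higher row of $X$ not already in the column. If $i$ is picked and an available pair $(c,k)$ is named, the step covers $i$ and the $k-1$ highest other uncovered rows of $X$.*

Indeed, the closure properties show that this set is a column. Among the columns of cost $c$ and count $k$ through $i$, it has the least size. Subject to that, it has the greatest total height.

**Proof of Theorem 3.** Let $d$ be large, and let $h$ be the least even integer with $h\ge2\ln d$. The problem $P$ has rows $s_\ell$ and $u_\ell$ at each *level* $\ell=1,\dots,d$, with heights $2\ell-1$ and $2\ell$. Its columns are:

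- at cost $h$, every nonempty set of rows that has at most $\lceil\ell/h\rceil$ members of level at most $\ell$, for each $\ell$;
- at cost $1$, every nonempty set of $u$-rows that has at most $\lceil2\ell/h^2\rceil$ members of level at most $\ell$, for each $\ell$;
- at cost $1$, every single $s$-row.

Group the $s$-rows by level modulo $h$, and the $u$-rows by level modulo $h^2/2$. Each group is a column, so

$$Z_{\rm opt}(P)\le h\cdot h+h^2/2=\tfrac32h^2.\tag{8}$$

Consider any uniform run. After $r$ steps, let $a$ and $b$ be the numbers of uncovered $s$-rows and $u$-rows. By (∗), a covered $s$-row lying below an uncovered row must itself have been picked. The same holds for a covered $u$-row lying below an uncovered $u$-row. Hence

$$\text{uncovered rows have level at most } a+r,\qquad\text{uncovered $u$-rows have level at most } b+r.\tag{9}$$

In particular, $b\le a+r$. Put $K=h^6$ and

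$$\Phi=h^2\big(\ln(a+K)+\ln(b+K)\big).$$

We follow the run until $a\le K$ or $r=h^4$. For a step taken before then, let $c$ be its cost, $k$ its count and $\delta$ the decrease in $\Phi$. Let $\xi=1$ if it picks a $u$-row, and $\xi=-1$ otherwise. We claim that

$$\delta\le(1+5/h)\,c+\xi.\tag{10}$$

*Case 1.* $c=1$ and $\xi=-1$. One row is covered, so $\delta\le h^2/K\le5/h$.

*Case 2.* $c=1$ and $\xi=1$. By (9), $k\le\lceil2(b+r)/h^2\rceil\le2(b+K)/h^2$. So $\delta\le-h^2\ln(1-2/h^2)\le2+1/h$.

*Case 3.* $c=h$. By (9), $k\le\lceil(a+r)/h\rceil\le(a+K)/h$. At least $a-k$ of the $s$-rows stay uncovered.

Suppose the step covers a row $u_\ell$ other than the picked row. Then nothing above $u_\ell$ stays uncovered, so $a-k\le\ell\le b+r$. In that event at least $b-k\ge a-2k-r$ of the $u$-rows stay uncovered.

Now $2k+r\le3(a+K)/h$. Each covered row other than the picked one therefore lowers $\Phi$ by at most $h^2/\big((1-3/h)(a+K)\big)$. The picked row lowers it by at most $h^2/K$. For large $h$ this gives

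$$\delta\le\frac{h^2}{h-3}+h^{-4}\le h+4,$$

which proves (10).

Given the earlier steps, $\xi$ has mean $(b-a)/(a+b)\le r/a\le h^{-2}$. Every step costs at least $1$. Summing (10) over the steps followed, we obtain

$$\mathbf E[\text{total decrease of }\Phi]\le(1+6/h)\,\mathbf EZ_{\rm heu}.$$

If $r$ reaches $h^4$ with probability at least $1/h$, then $\mathbf EZ_{\rm heu}\ge h^3\ge2h^2\ln d$. Otherwise, with probability at least $1-1/h$, we stop with $a\le K$ and $b\le2K$. Then $\Phi$ has decreased by at least $2h^2\ln(d/3K)$.

In both cases $\mathbf EZ_{\rm heu}\ge2h^2(\ln d-O(\ln\ln d))$. The theorem follows from (8) and Lemma 2. ∎

## 4. Algorithm C: a fixed score function

The score in Algorithm B changes with the key of the picked row. In [10], one function $f(c_j,k_j)$ is used throughout. As in that paper, we let ties between different pairs be settled by a fixed rule on the pairs, and the remaining ties by index. A function $f$ then amounts to a linear order on pairs.

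For $1\le g\le d$, Algorithm C is as follows.

*Step 0.* Form the keys (7) with $\beta=\sqrt{d/g}$ and $\theta=1/g$.

*Step 1.* While rows remain uncovered:

(a) pick the uncovered row $i$ of least key;

(b) choose $j\in N_i$ minimizing $f(c_j,k_j)=c_j/\max(k_j,g)$.

**Theorem 4.** *On every problem, Algorithm C satisfies*

$$\mathbf EZ_{\rm heu}\le\big(g+\sqrt{d/g}+2\big)(1+\ln d)Z_{\rm LP}.$$

*In particular, the greedy score $(g=1)$ has bound $O(\sqrt d\log d)$, and $g=d^{1/3}$ gives $O(d^{1/3}\log d)$.*

**Proof.** Fix $T\subseteq M_j$ and write $c=c_j$. Suppose $i\in T$ is picked with key $\lambda\le\gamma_i/g$ when $k$ rows of $T$ are uncovered. Let the chosen column have cost $c^*$, count $k^*$ and score $q$. Then

$$q\le\gamma_i/g,\qquad q\le c/k,\qquad \gamma_i\le c^*\le qd,\qquad k^*\ge c^*/q-g .$$

We always have $e_i\le c^*\le\beta^2\gamma_i$. If $\lambda\ge q$, we also have

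$$e_i\le\lambda g+c^*(1-\lambda/q)\le\gamma_i(2-\lambda k/c).\tag{11}$$

A late row has $\lambda=\gamma_i/g\ge q$, so (11) gives

$$e_i\le\gamma_i\Big(2-\frac{\gamma_ik}{gc}\Big)\le\frac{gc}{k}.$$

Different steps that pick rows of $T$ have different values of $k$. Hence $D_T\le gcH(d)$.

To bound $F_T(\lambda)$, let $k=|T\cap R(\lambda)|$ and $u=\lambda k/c$.

*Case 1.* $u<1$. Then $F_T(\lambda)\le(1+\beta)k\le(1+\beta)\min(d,c/\lambda)$.

*Case 2.* $u\ge1$. Now (11) applies, and $F_T(\lambda)\le k(\beta+2-u)/\beta$. Since $\beta\ge1$, this is at most $2d$. It is also at most

$$\frac c\lambda\cdot\frac{(\beta+2)^2}{4\beta}\le(\beta+2)\frac c\lambda .$$

Thus $\int_0^cF_T(\lambda)\,d\lambda\le(\beta+2)(1+\ln d)c$. Lemma 1 and $H(d)\le1+\ln d$ finish the proof. ∎

**Theorem 5.** *Let $d\ge9$ and $h=\lfloor(d-1)^{1/3}\rfloor$. For every presorted row rule and every fixed function $f$, with ties settled as above, the worst case bound on problems with largest column sum $d$ is at least $h/20$.*

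**Proof.** We use Lemma 2 with the costs $1$ and $h^2$. In both examples every row has a singleton column of each cost.

*Case 1.* The pair $(1,1)$ precedes $(h^2,k)$ for all $k\le h^3$.

Take $h^3$ rows, and add one column of cost $h^2$ that covers them all. The heuristic chooses the $h^3$ unit singletons, so the ratio is at least $h$.

*Case 2.* Some pair $(h^2,k)$ with $k\le h^3$ precedes $(1,1)$.

Take $2h^4$ *ordinary* rows, split into $2h^2$ blocks of size $h^2$. Each block is a column of cost $1$. Add $2h^3$ *special* rows, lower than all ordinary rows. Every nonempty set of at most $h^3$ rows is a column of cost $h^2$. The blocks together with two such columns form a cover, so $Z_{\rm opt}\le4h^2$.

Follow the uniform run until $h^2$ steps have been taken or more than $h^4$ ordinary rows are covered. Let $\sigma$ be the number of steps followed, and $Y$ the number of them that cost $h^2$.

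During these steps, (∗) shows that a special row is covered only when it is picked. At least $h^3$ special rows therefore remain, and each step picks one with probability at least $1/(4h)$. A special row is offered exactly the pairs $(1,1)$ and $(h^2,k)$ for $k\le h^3$, so it pays $h^2$. Thus $\mathbf E\sigma\le4h\,\mathbf EY$.

At the end, either $\sigma=h^2$ or $\sigma h^2+Yh^3>h^4$. In both events $\sigma+hY\ge h^2$. It follows that $\mathbf EY\ge h/5$, and hence

$$\mathbf EZ_{\rm heu}\ge h^3/5\ge(h/20)Z_{\rm opt}.\qquad∎$$

## 5. Conclusion

The factor $d$ in Ho's bound is not forced by choosing the row first. With a presorted random order and one fixed score function, the best bound is $d^{1/3}$ up to a logarithmic factor. Letting the score vary with the key lowers it to $(\frac43+o(1))\ln d$, which is optimal for count rules. If columns keep a record of earlier rows, a uniformly random order gives $(1+o(1))H(d)$ when $\log\phi=o(\log d)$, with no knowledge of the rows still to come.

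None of these bounds is below $H(d)$. We leave open whether a polynomial-time on-line heuristic can attain $(1+o(1))H(d)$ when $\phi$ is a fixed power of $d$, and whether the logarithmic gap between Theorems 4 and 5 can be closed.
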